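# ON THE NUMBER OF EIGENPAIRS FOUND BY THE ARNOLDI PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the Ritz pairs that have converged after $m$ steps of the unrestarted Arnoldi process in exact arithmetic. Let the eigenvalues be distinct and lie in the unit disk, with at most $k$ of them in any disk of some radius $r\le1$. We show that if $m$ is large and $m^{1-\eta}\ge k/r$, then all but $m^{1-c}$ of the Ritz pairs are within $\exp(-m^c)$ of distinct eigenpairs, where $c=c(\eta)>0$. This assumes that the dimension, the inverse eigenvalue gap, and the conditioning of the eigenvector expansion of the initial vector are at most $\exp(m^c)$. The threshold is optimal up to $\eta$. For an arbitrary $N\times N$ matrix of norm at most one, subjected to a complex Gaussian perturbation of size $\sigma$ and started from a Gaussian vector, the conclusion holds with high probability once $m^{1-\eta}\ge\sqrt N/\sigma$.

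## 1. Introduction

With $m$ matrix-vector products, the Arnoldi process delivers $m$ approximate eigenpairs of a matrix $A$ of order $N$. How many of them are accurate?

The usual analysis examines one eigenvector at a time. If the initial vector is $v=\sum\alpha_ju_j$, with unit eigenvectors $u_j$, and $\mathcal P_m$ is the orthogonal projector onto the Krylov subspace, then [19]

$$\|(I-\mathcal P_m)u_j\|\le\frac{\sum_{i\ne j}|\alpha_i|}{|\alpha_j|}\,\epsilon_j^{(m)},\qquad \epsilon_j^{(m)}=\min_{\substack{\deg g<m\\ g(\lambda_j)=1}}\ \max_{i\ne j}|g(\lambda_i)| .\tag{1.1}$$

Bellalij, Saad and Sadok [5] studied this min-max problem for complex spectra and identified three obstacles to using it. The numbers $\epsilon_j^{(m)}$ are hard to estimate, the coefficients $\alpha_i$ may be huge, and the result does not describe the Ritz pairs that are actually computed. Other bounds replace the unwanted eigenvalues by a region or a pseudospectrum [3], most recently by a region with an angular gap [9]. General results on Ritz vectors require either a hypothesis on the projected matrix [13] or a modified extraction [20]. Some control of the conditioning is unavoidable, because any Ritz values can occur with any spectrum [10].

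For Hermitian matrices, Kuijlaars [15] determined asymptotically which eigenvalues are found when $m$ is proportional to $N$. The unitary case is treated in [12]. In that theory a fixed proportion of the Ritz values typically lies outside the region of convergence. For equally spaced real eigenvalues and $m=\tau N$, this region contains $(1-\sqrt{1-\tau^2})N$ eigenvalues, which is about $\tau m/2$ for small $\tau$. We know of no corresponding count for general spectra in the plane.

We will show that the situation is much better when the eigenvalues spread over more than one dimension. The relevant parameter is $k/r$, where $k$ bounds the number of eigenvalues in a disk of radius $r$. For spectra in the unit disk, one can achieve $k/r\le2/\delta$ when the eigenvalues are $\delta$ apart. The parameter is thus of order $\sqrt N$ for a planar grid, whereas it is at least $N/2$ for a real spectrum. The results are as follows.

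* If $m$ is large, $m^{1-\eta}\ge k/r$, and the quantity $\Gamma$ in (2.2) is at most $\exp(m^c)$, then all but $m^{1-c}$ Ritz pairs have converged (Theorem 4.3 and Corollary 4.4). So the process finds asymptotically one eigenpair per matrix-vector product. The statement is deterministic and holds at every such step. It needs no limiting eigenvalue distribution and no hypothesis on the projected matrix.
* There are spectra for which nothing converges before a number of steps of order $k/r$ (Example 1). Our count for the numbers $\epsilon_j^{(m)}$ involves the universal integral means spectrum $B(t)$ of conformal mapping, and for small $t$ this exponent cannot be lowered (Theorem 4.5).
* After a complex Gaussian perturbation of size $\sigma$, and with a Gaussian initial vector, every matrix of norm at most one satisfies the hypotheses with high probability once $m^{1-\eta}\ge\sqrt N/\sigma$ (Theorem 5.2).

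The heuristic is that unconverged Ritz values are spread over the rest of the spectrum like harmonic measure. By the theorem of Jones and Wolff [14], harmonic measure in the plane lives on a set of dimension at most one. Such a set passes close to only a small part of a two-dimensional spectrum.

To make this quantitative, we deform a polynomial until its lemniscate is connected and then apply the maximum principle. This device is due to Binder, Makarov and Smirnov [6], who used it for Julia sets together with the deformation of Branner and Hubbard [7]. See [4] for universal bounds in general plane domains. We prove the version for a single polynomial that is needed here.

Throughout, $\|\cdot\|$ is the 2-norm, $D(z,r)$ is an open disk, and arithmetic is exact.

## 2. Background

**2.1. The Arnoldi process.** Let $A\in\mathbb C^{N\times N}$ have distinct eigenvalues $\lambda_1,\dots,\lambda_N$, scaled to lie in the closed unit disk. Let $U=[u_1,\dots,u_N]$ hold unit eigenvectors, and let $v=\sum\alpha_ju_j$ with all $\alpha_j\neq0$. We take $2\le m<N$. The subspace $\mathbb K_m=\operatorname{span}\{v,Av,\dots,A^{m-1}v\}$ then has dimension $m$.

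A Ritz pair $(\theta,y)$ satisfies $0\ne y\in\mathbb K_m$ and $Ay-\theta y\perp\mathbb K_m$. The Ritz values are the zeros of the monic polynomial $\chi$ of degree $m$ for which $\chi(A)v\perp\mathbb K_m$ [19]. Equivalently,

$$\|\chi(A)v\|\le\|p(A)v\|\quad\text{for every monic } p\text{ of degree }m.\tag{2.1}$$

If $\chi(z)=(z-\theta)\chi_1(z)$, then $\chi_1(A)v$ is a Ritz vector for $\theta$. We say that $(\lambda_j,u_j)$ is *found with accuracy $\varepsilon$* if some Ritz pair satisfies

$$|\theta-\lambda_j|\le\varepsilon,\qquad \sin\angle(y,u_j)\le\varepsilon .$$

**2.2. The parameters.** Fix $0<r\le1$ and $k$ such that every open disk of radius $r$ contains at most $k$ eigenvalues. Fix also

$$\Gamma\ge\max\Big\{16,\ N,\ \max_{i\ne j}\frac1{|\lambda_i-\lambda_j|},\ \|U^{-1}\|\,\frac{\sum_i|\alpha_i|}{\min_j|\alpha_j|}\Big\},\qquad \ell=\log\Gamma .\tag{2.2}$$

These assumptions are in force in Section 4. Only the logarithm $\ell$ will enter the counts.

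**2.3. Integral means.** Let $\Sigma$ be the class of univalent functions $f(\zeta)=\zeta+b_0+b_1\zeta^{-1}+\cdots$ on $|\zeta|>1$. We use the area theorem and the theorems of Koebe and Grunsky, for which see [17]. Put

$$I_f(t,x)=\int_0^{2\pi}|f'(e^{x+i\vartheta})|^t\,d\vartheta .$$

A pair $(t,\beta)$ with $0<\beta<t\le1$ is *admissible* if, for some constant $C$,

$$I_f(t,x)\le Cx^{-\beta}\qquad\text{for all } f\in\Sigma,\ 0<x\le3 .\tag{2.3}$$

The infimum $B(t)$ of the exponents $\beta$ for which (2.3) holds is the universal integral means spectrum [8, 16]. It is positive [18, Ch. 8]. The following classical estimate is crude but sufficient.

**LEMMA 2.1.** *The pair $(t,64t^2)$ is admissible for $0<t<1/64$.*

*Proof.* Univalence on $D(\zeta,|\zeta|-1)$ gives $|f''/f'|\le4/(|\zeta|-1)$. Hence $|\zeta f''/f'|\le8/x$ for $x=\log|\zeta|\le1$. Write $I(x)=I_f(t,x)$ and $\beta=64t^2$. Integrating the Laplacian of $|f'|^t$ in the variables $(x,\vartheta)$ gives

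$$I''(x)=t^2\int_0^{2\pi}|f'|^t\,|\zeta f''/f'|^2\,d\vartheta\le\beta x^{-2}I(x),\qquad 0<x\le1 .$$

By the area theorem, $I$ is bounded for $x\ge1$, uniformly in $f$. Also $|I'(1)|\le8tI(1)$. For $C$ large, the function $y=Cx^{-\beta}-I$ therefore satisfies $y(1)>0$, $y'(1)<0$ and $y''\ge\beta x^{-2}y$. It is convex as long as it is positive, so it stays positive on $(0,1]$. □

In Sections 3 and 4, $C$ denotes constants that depend only on the admissible pair.

## 3. Analysis in terms of lemniscates

The estimate behind all our results says that most zeros of a polynomial lie very close to a given level curve, provided that no critical value is far below that level.

**THEOREM 3.1.** *Let $(t,\beta)$ be admissible and $1\le M\le m$. Let $p$ be monic of degree $m\ge2$, with all critical values of modulus at least $e^{-M}$. Let $d_j$ be the distance from the zero $z_j$ of $p$ to $\{|p|=1\}$. Then*

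$$\sum_{j=1}^m d_j^{\,t}\le C\,m\,(M/m)^{t-\beta}\log m .\tag{3.1}$$

*Proof.* Since $p$ is monic and $|p|\le1$ on $D(z_j,d_j)$, Cauchy's estimate gives $d_j\le1$.

*Case 1: all critical values have modulus at most $e$.* Then $p^{1/m}$ maps $\{|p|>e\}$ conformally onto the exterior of a disk. So there is $f\in\Sigma$ with

$$p\big(e^{1/m}f(\zeta)\big)=e\,\zeta^m .\tag{3.2}$$

The set $K=\{|p|\le e\}$ is a continuum of capacity $e^{1/m}$. Its diameter is at most $4e$, and it lies in no disk of radius $1$.

Let $\nu_j$ be the number of zeros in the closed disk of radius $d_j/4$ about $z_j$. Divide $p$ by the Blaschke factors of these zeros for $D(z_j,d_j)$. On the smaller disk each factor has modulus at most $8/15$, so $|p|\le e^{-\nu_j/2}$ there. A component of $\{|p|<e^{-M}\}$ contains no critical point, and hence only one zero. It follows that $\nu_j\le2M$.

Now divide instead by the Blaschke factors of the same zeros for $D(z_j,50d_j)$. There is a point at distance $d_j$ from $z_j$ where $|p|=1$, and at that point each factor has modulus at most $1/25$. The maximum principle gives

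$$\max_{|z-z_j|=\rho}|p(z)|\ge25^{\nu_j}>e^{3\nu_j}\qquad\text{for }\rho\ge50d_j .\tag{3.3}$$

For powers of two $d$ and $\nu$, consider the class of zeros with $d\le d_j<2d$ and $\nu\le\nu_j<2\nu$. Choose in it a maximal subset with mutual distances greater than $d/4$, and let $n$ be its size. The class has at most $2\nu n$ members.

Suppose first that $d\le1/200$, and let $E=\{e^{2\nu}<|p|<e^{3\nu}\}$. About each chosen zero take the annulus $\mathcal A_j=\{100d<|z-z_j|<200d\}$. Each of its concentric circles meets $K$ and, by (3.3), also meets $\{|p|>e^{3\nu}\}$. The integral of $|p'/p|$ over the part of that circle in $E$ is therefore at least $\nu$. Integration in the radius and Hölder's inequality give

$$\nu^{2-t}d^{\,t}\le C\iint_{\mathcal A_j\cap E}|p'/p|^{2-t}.$$

The annuli have bounded overlap. Summing, and changing variables by (3.2), we obtain

$$n\,\nu^{2-t}d^{\,t}\le C\,m^{2-t}\int_{(2\nu-1)/m}^{(3\nu-1)/m}e^{tx}I_f(t,x)\,dx\le C\,m^{2-t}(\nu/m)^{1-\beta}.$$

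Thus the class contributes at most $Cm(\nu/m)^{t-\beta}$ to the sum in (3.1). If $d>1/200$, then $n\le C$ because $K$ has bounded diameter, and the same bound holds.

The zeros with $d_j<1/m$ contribute at most $m^{1-t}$. For the others there are $O(\log m)$ values of $d$, and the sum over $\nu\le2M$ is geometric. This proves Case 1.

*Case 2: the general case.* Take $R>e$ larger than the moduli of all critical values. For $\operatorname{Re}s>0$ define

$$h_s(w)=\begin{cases}w,&|w|\le1,\\ w|w|^{s-1},&1\le|w|\le R,\\ wR^{s-1},&|w|\ge R.\end{cases}$$

This is a quasiconformal homeomorphism of the plane. The Beltrami coefficient of $h_s\circ p$ is $\frac{s-1}{s+1}\mu$, where $\mu$ is independent of $s$, satisfies $|\mu|\le1$, and is supported in $\{1\le|p|\le R\}$.

By the measurable Riemann mapping theorem with parameters [1], there is a quasiconformal homeomorphism $\varphi_s(z)=z+O(1/z)$ with this coefficient, depending holomorphically on $s$. Set

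$$\psi_s=R^{(s-1)/m}\varphi_s,\qquad p_s=h_s\circ p\circ\psi_s^{-1}.$$

Then $p_s$ is entire and $p_s(z)/z^m\to1$ at infinity, so $p_s$ is a monic polynomial of degree $m$. Its critical values are the images under $h_s$ of those of $p$. Their moduli lie between $e^{-M}$ and $R^{\operatorname{Re}s}$.

The map $\psi_s$ takes $\{|p|<1\}$ conformally onto $\{|p_s|<1\}$. If $d_j(s)$ is the distance from $\psi_s(z_j)$ to $\{|p_s|=1\}$, Koebe's one-quarter theorem gives

$$d_j|\psi_s'(z_j)|\le4d_j(s)\le4 .$$

Hence $Z(s)=\sum_j\big(d_j|\psi_s'(z_j)|\big)^t$ is bounded and subharmonic for $\operatorname{Re}s>0$. On the line $\operatorname{Re}s=1/\log R$, Case 1 applies to $p_s$ and bounds $Z(s)$ by the right side of (3.1). By the maximum principle for bounded subharmonic functions in a half-plane, the same bound holds at $s=1$. Since $\psi_1$ is the identity, this is (3.1). □

## 4. Analysis in terms of eigenvectors

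**4.1. The approximation theory viewpoint.** Let $S$ be a set of $m$ indices that maximizes $\prod_{i<j,\ i,j\in S}|\lambda_i-\lambda_j|$. The corresponding eigenvalues are Fekete points of the spectrum. Put

$$p(z)=\prod_{j\in S}(z-\lambda_j),\qquad b=\max_{1\le i\le N}|p(\lambda_i)|,$$

so that $0<b\le2^m$. Exchanging $j\in S$ for $i\notin S$ cannot increase the product. Hence $|p(\lambda_i)|\le|\lambda_i-\lambda_j|\,|p'(\lambda_j)|$. This and the partial fraction expansion of $1/p$ give

$$|p'(\lambda_j)|\ge\frac b2\quad(j\in S),\qquad |p(z)|\ge\frac b{2m}\min_{j\in S}|z-\lambda_j| .\tag{4.1}$$

Let $\rho_0=1/(2\Gamma^2)$ and $j\in S$. For $0<|z-\lambda_j|\le\rho_0$ we have $\sum_{i\in S\setminus\{j\}}|z-\lambda_j|/|\lambda_i-\lambda_j|\le1/2$, and therefore

$$\frac12\le\frac{|p(z)|}{|p'(\lambda_j)|\,|z-\lambda_j|}\le2 .\tag{4.2}$$

This disk contains no critical point, since $|p'/p|\ge2\Gamma^2-2(m-1)\Gamma>0$ in it. By (4.1), all critical values of $p$ then have modulus at least $b\Gamma^{-4}$.

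**LEMMA 4.1.** *Let $(t,\beta)$ be admissible and $L\ge3\ell$. Then $|p'(\lambda_j)|\ge be^{3L}$ for all $j\in S$ with at most*

$$W=C\,m\,r^{-t}\Big(\frac{L+k\ell}{m}\Big)^{t-\beta}\log m\tag{4.3}$$

*exceptions.*

*Proof.* Put $L_1=9L+12k\ell$ and $M=L_1+4\ell$. If $M>m$ or $r<1/m$, then $W\ge m$ for a suitable $C$ and there is nothing to prove. Assume that neither holds.

Let $a=(be^{L_1})^{1/m}\le2e$. Theorem 3.1 applies to the monic polynomial $a^{-m}p(az)$. It shows that, apart from $W$ indices $j\in S$, there is a point $y$ with

$$|y-\lambda_j|<r/4,\qquad |p(y)|=be^{L_1}.$$

Fix such a $j$. Choose $r'\in[r/2,r)$ so that the circle $|z-\lambda_j|=r'$ is at distance at least $r/(8m)$ from the zeros of $p$. This is possible because the excluded radii have measure at most $r/4$. By (4.1), $|p|\ge b\Gamma^{-4}$ on this circle.

In $D(\lambda_j,r')$ write $p=\mathcal Bg$, where $\mathcal B$ is a Blaschke product with at most $k$ factors and $g$ has no zeros. The function $\log(|g|\Gamma^4/b)$ is harmonic and nonnegative, and it is at least $L_1$ at $y$. By Harnack's inequality it is at least $L_1/3$ at $\lambda_j$. Also $|\mathcal B'(\lambda_j)|\ge\Gamma^{-(k-1)}$. Thus

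$$|p'(\lambda_j)|\ge b\exp\big(L_1/3-(k+3)\ell\big)\ge be^{3L}.\qquad\square$$

**THEOREM 4.2.** *Let $(t,\beta)$ be admissible, $L\ge3\ell$, and let $W$ be given by (4.3). For at least $m-W$ indices $j\in S$,*

$$\epsilon_j^{(m)}\le e^{-L}\qquad\text{and}\qquad\|(I-\mathcal P_m)u_j\|\le e^{-L}.$$

*Proof.* For the indices supplied by Lemma 4.1, the Lagrange polynomial $p(z)/\big(p'(\lambda_j)(z-\lambda_j)\big)$ gives $\epsilon_j^{(m)}\le\Gamma e^{-3L}$. The factor in front of $\epsilon_j^{(m)}$ in (1.1) is at most $\Gamma$, because $\|U^{-1}\|\ge1$. □

**4.2. The Ritz pairs.** An eigenvector close to $\mathbb K_m$ need not be close to a Ritz vector. We now show that this failure can affect only a few of the eigenvectors in Theorem 4.2.

**THEOREM 4.3.** *Let $(t,\beta)$ be admissible, $L\ge3\ell$, and let $W$ be given by (4.3). At step $m$, at least*

$$m-2W-20\,m\ell/L$$

*eigenpairs $(\lambda_j,u_j)$, $j\in S$, are found with accuracy $e^{-L}$, by distinct Ritz pairs.*

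*Proof.* By (2.1),

$$|\alpha_i\chi(\lambda_i)|\le\|U^{-1}\|\,\|p(A)v\|\le\|U^{-1}\|\,b\sum_j|\alpha_j| .$$

Hence

$$|\chi(\lambda_i)|\le\Gamma b,\qquad i=1,\dots,N.\tag{4.4}$$

Put $T=be^L$ and consider, on the lemniscate $|p(z)|=T$, the expansion

$$\frac{\chi(z)}{p(z)}=1+\sum_{i\in S}\frac{\chi(\lambda_i)}{p'(\lambda_i)(z-\lambda_i)} .$$

Each denominator has modulus at least $b/(4\Gamma^2)$. This follows from (4.1) when $|z-\lambda_i|\ge\rho_0$, and from (4.2) otherwise. Therefore

$$|\chi(z)|/T\le1+4m\Gamma^3\le\Gamma^5\qquad\text{when }|p(z)|=T.\tag{4.5}$$

Let $J$ be the set of $j\in S$ with $|p'(\lambda_j)|\ge be^{3L}$. For $j\in J$ put

$$\rho_j=2T/|p'(\lambda_j)|\le2e^{-2L}\le\min(\rho_0,e^{-L}).$$

By (4.2), the component $\Omega_j$ of $\{|p|<T\}$ that contains $\lambda_j$ lies in $D(\lambda_j,\rho_j)$. The sets $\overline\Omega_j$ are disjoint and free of critical points. So $p$ has an analytic inverse $g_j$ from $\{|w|\le T\}$ onto $\overline\Omega_j$. Let $a_j$ be the mean of $\log\big(|\chi(g_j(w))|/T\big)$ over $|w|=T$.

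Since $p$ and $\chi$ are both monic of degree $m$,

$$\prod_{p(z)=w}|\chi(z)|=\prod_{\chi(\theta)=0}|w-p(\theta)| .$$

The logarithm of the right side has mean at least $m\log T$ over $|w|=T$. Thus $\sum_{p(z)=w}\log(|\chi(z)|/T)$ has nonnegative mean. Each of its $m$ terms is at most $5\ell$, by (4.5). Consequently at most $10m\ell/L$ indices $j\in J$ have $a_j<-L/2$. Let $J'$ consist of the other indices of $J$.

If $\chi$ has no zero in $\overline\Omega_j$, the mean value property and (4.4) give $a_j\le\ell-L<-L/2$. So every $\overline\Omega_j$ with $j\in J'$ contains a Ritz value. There are only $m$ Ritz values, counted with multiplicity. Hence the number of these sets that contain exactly one is at least

$$2|J'|-m\ge m-2W-20m\ell/L .$$

Fix such a $j$, and let $\theta$ be the Ritz value in $\overline\Omega_j$. Then $|\theta-\lambda_j|\le\rho_j\le e^{-L}$. The polynomial $\chi_1=\chi/(z-\theta)$ has no zero in $\overline\Omega_j$, where $|z-\theta|\le2\rho_j$. The mean value property gives

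$$|\chi_1(\lambda_j)|\ge\frac{Te^{-L/2}}{2\rho_j}\ge\frac b4\,e^{5L/2}.$$

For $i\ne j$, (4.4) gives $|\chi_1(\lambda_i)|\le2\Gamma^2b$. The Ritz vector $y=\sum_i\alpha_i\chi_1(\lambda_i)u_i$ therefore satisfies

$$\sin\angle(y,u_j)\le\Big\|\frac{y}{\alpha_j\chi_1(\lambda_j)}-u_j\Big\|\le8\Gamma^3e^{-5L/2}\le e^{-L}.\qquad\square$$

We can now state the main result in its simplest form.

**COROLLARY 4.4.** *Let $0<\eta<1$ and $c=\eta^2/300$. There is $m_0=m_0(\eta)$ with the following property. If $m_0\le m<N$,*

$$k/r\le m^{1-\eta}\qquad\text{and}\qquad\Gamma\le\exp(m^c),$$

*then at least $m-m^{1-c}$ eigenpairs are found at step $m$ with accuracy $\exp(-m^c)$, by distinct Ritz pairs.*

*Proof.* Take $t=\eta/128$, $\beta=64t^2$ and $L=m^{3c}$. Then $L\ge3\ell$ for large $m$, and $L+k\ell\le2km^{3c}$. Hence

$$W\le C\,m\Big(\frac{k}{rm}\Big)^{t}m^{\beta+3ct}\log m\le C\,m^{1-\eta^2/256+3ct}\log m=O(m^{1-1.1c}).$$

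Also $m\ell/L\le m^{1-2c}$. The result follows from Theorem 4.3. □

**4.3. Sharpness.** We first show that the threshold $k/r$ has the right order.

**Example 1.** Let $A$ be normal with all $\alpha_j=1$. Let the spectrum consist of the $n$th roots of unity and of the points of a square grid of spacing $1/n$ in $D(0,1/2)$, with $n$ large. Then $N$ is of order $n^2$, and we may take $\Gamma=N$ and $k/r=2n$.

For $g=\sum_{i<m}c_iz^i$ with $m\le n$, the sum of $|g|^2$ over the roots of unity is $n\sum|c_i|^2$, whereas $|g(\lambda_j)|^2\le m\sum|c_i|^2$. Hence

$$\|\mathcal P_mu_j\|^2=\max_g\frac{|g(\lambda_j)|^2}{\sum_i|g(\lambda_i)|^2}\le\frac mn\qquad\text{for all } j.$$

Up to step $n/2$, every eigenvector makes an angle of at least $45^\circ$ with $\mathbb K_m$. Once $m^{1-\eta}\ge2n$, almost all Ritz pairs have converged.

The appearance of conformal maps in (4.3) is also unavoidable.

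**THEOREM 4.5.** *Let $0<t<1/512$ and $0<\beta<B(t)$. There is a constant $K$ such that, for infinitely many $N$, there are $\delta\in[1/N,1]$ and $N$ points of the unit disk, at mutual distances at least $\delta$, for which*

$$\#\big\{j:\ \epsilon_j^{(N-1)}\ge N^{-K}\big\}\ \ge\ \delta^{-t}N^{1-t+\beta}.$$

The proof is in Appendix 2. To compare with (4.3), take a normal matrix with this spectrum, all $\alpha_j=1$, $m=N-1$, $r=\delta/2$, $k=1$ and $L=(K+3)\log N$. For $t<1/512$, Theorem 4.2 is thus true for every $\beta\in(B(t),t)$ and false for every $\beta<B(t)$. We make no such claim for the additional term $m\ell/L$ in Theorem 4.3.

## 5. Analysis of perturbed matrices

It remains to see whether the hypotheses on $\Gamma$ and $k/r$ are typical. Let $X$ have independent standard complex Gaussian entries, and let

$$A=A_0+\frac{\sigma}{\sqrt N}X,\qquad\|A_0\|\le1,\quad0<\sigma<\tfrac12 .\tag{5.1}$$

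The matrix $A_0$ is otherwise arbitrary and may be defective. Banks, Garza-Vargas, Kulkarni and Srivastava [2, Th. 1.4] proved that, with probability at least $1-12/N$,

$$\kappa_V(A)\le N^2/\sigma,\qquad\min_{i\ne j}|\lambda_i-\lambda_j|\ge\sigma^4/N^5,\qquad\|X\|\le4\sqrt N .\tag{5.2}$$

Here $\kappa_V$ is the infimum of the condition numbers of the eigenvector matrices.

We also need to exclude crowding of eigenvalues. Erdős and Ji [11] bound the expected number of eigenvalues in small disks in the bulk of the spectrum. The following bound, proved in Appendix 1, holds with high probability and at every location.

**LEMMA 5.1.** *There is an absolute constant $C$ such that, for $N\ge2$ and every fixed matrix $Y$, the matrix $Y+X$ has at most $C\log N$ eigenvalues in $D(0,2)$ with probability at least $1-3N^{-4}$.*

**THEOREM 5.2.** *For $0<\eta<1$ there are positive constants $c$, $C$, $N_0$, depending only on $\eta$, with the following property. Let $N\ge N_0$, let $A$ be given by (5.1), and let $v$ be an independent standard complex Gaussian vector. With probability at least $1-C/N$, for every $m<N$ such that*

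$$m^{1-\eta}\ge\sqrt N/\sigma,$$

*at least $m-m^{1-c}$ eigenpairs of $A$ are found at step $m$ with accuracy $\exp(-m^c)$, by distinct Ritz pairs.*

*Proof.* We may assume $\sigma\ge N^{-1/2}$, since otherwise there is no such $m$. On the event (5.2), the spectrum of $A/3$ lies in the closed unit disk.

The norms of the rows of $U^{-1}$ are the norms of the spectral projectors, so they lie between $1$ and $N^{5/2}$. In particular, given $A$, each $\alpha_j$ is a complex Gaussian of variance at least one. With probability at least $1-2/N$ we have $\min|\alpha_j|\ge1/N$ and $\|v\|\le N$. We can then take $\Gamma=N^9$ for $A/3$.

Apply Lemma 5.1 to $Y=\sqrt NA_0/\sigma-zI$ for the $O(N^2)$ Gaussian integers $z$ with $|z|\le3N+2$. Outside an event of probability $O(N^{-2})$, we can take $r=\sigma/(3\sqrt N)$ and $k=C\log N$ for $A/3$.

Since $m\ge\sqrt N$, the hypotheses of Corollary 4.4 hold for large $N$, with $\eta/2$ in place of $\eta$. The factor $3$ in the eigenvalue errors is absorbed by decreasing $c$. □

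## 6. Conclusion

The difficulties described in [5] become tractable when the eigenpairs are counted together. Without evaluating any individual min-max quantity, one can show that almost $m$ of them are tiny once $m$ exceeds $k/r$ by a power. The conditioning enters the count only through its logarithm, and the conclusion applies to the computed Ritz pairs.

Three restrictions remain. First, the results concern long unrestarted runs, since $k/r$ is always at least of order $\sqrt N$. Second, the exponent $c$ is small, so Corollary 4.4 is an asymptotic statement; better admissible pairs improve it, within the limit set by Theorem 4.5. Third, Theorem 5.2 concerns the eigenpairs of the perturbed matrix, which are eigenpairs of $A_0$ only up to a backward error of order $\sigma$.

## Appendix 1: Proof of Lemma 5.1

Put $Z=Y+X$. We compare $\log|\det Z|^2$ with

$$\Theta(Y)=-\log\Big(\pi^{-N}\int_{w\in\mathbb C^N,\ \|w\|<1}e^{-\|Yw\|^2}dw\Big).$$

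*Upper bound.* By unitary invariance we may compute $\mathbb E|\det Z|^2$ with $Y=\operatorname{diag}(s_i)$, where the $s_i$ are the singular values. The principal minors $\det X_{JJ}$ are orthogonal and have second moments $|J|!$. This gives the standard identity

$$\mathbb E|\det Z|^2=\sum_J|J|!\prod_{i\notin J}s_i^2=\int_0^\infty e^{-x}\det(Y^HY+xI)\,dx .$$

On the unit ball, $1\le e^{x(1-\|w\|^2)}$. Hence $e^{-\Theta(Y)}\le e^x/\det(Y^HY+xI)$, and the integrand above is at most $e^{\Theta(Y)}$. For $x\ge2N$ its logarithmic derivative is at most $-1/2$. Therefore

$$\mathbb E|\det Z|^2\le(2N+2)\,e^{\Theta(Y)}.\tag{A.1}$$

*Lower bound.* For $0<\varepsilon\le1$, Gaussian integration gives

$$\mathbb E\det(Z^HZ+\varepsilon I)^{-1}=\pi^{-N}\int_{\mathbb C^N}(1+\|y\|^2)^{-N}\exp\Big(-\frac{\|Yy\|^2}{1+\|y\|^2}-\varepsilon\|y\|^2\Big)dy .$$

Substitute $w=y/(1+\|y\|^2)^{1/2}$, for which $dw=(1+\|y\|^2)^{-N-1}dy$. Since $(1+x)e^{-\varepsilon x}\le1/\varepsilon$ for $x\ge0$, the expectation is at most $\varepsilon^{-1}e^{-\Theta(Y)}$.

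If $\sigma_{\min}(Z)\le s$, some column of $Z$ is within $s\sqrt N$ of the span of the others. This has probability at most $N^2s^2$. Take $s=N^{-3}$ and $\varepsilon=N^{-7}$. Off that event, $\det(Z^HZ+\varepsilon I)\le e|\det Z|^2$. By Markov's inequality, with probability at least $1-2N^{-4}$,

$$\log|\det Z|^2\ge\Theta(Y)-11\log N-1 .\tag{A.2}$$

*Counting the eigenvalues.* For $\|w\|<1$, the function $z\mapsto|z|^2-\|(Y-zI)w\|^2$ is convex. An integral of log-convex functions is log-convex, so $\Theta(Y-zI)-|z|^2$ is concave. Writing $\langle\cdot\rangle$ for the mean over $|z|=2e$, we get

$$\langle\Theta(Y-zI)\rangle\le\Theta(Y)+4e^2 .$$

Let $\xi=\langle\log|\det(Z-zI)|^2-\Theta(Y-zI)\rangle$. Convexity of the exponential and (A.1) give $\mathbb Ee^\xi\le2N+2$. Thus $\xi\le\log\big((2N+2)N^4\big)$ with probability at least $1-N^{-4}$.

By Jensen's formula, twice the number of eigenvalues in $D(0,2)$ is at most

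$$\langle\log|\det(Z-zI)|^2\rangle-\log|\det Z|^2 .$$

By (A.2), this is at most $\xi+4e^2+11\log N+1\le C\log N$. □

## Appendix 2: Proof of Theorem 4.5

We turn a nearly extremal conformal map into a self-similar set, in the spirit of the fractal approximation in [8, 16]. We then spread out the points that are too close together. Fix $\beta<\beta'<\beta''<B(t)$.

*Step 1: a generating polynomial.* The bound (2.3) fails for $\beta''$, and $I_f(t,x)$ decreases in $x$. So there are arbitrarily large integers $q$, and maps $f\in\Sigma$ with $b_0=0$, such that

$$I_f(t,x)\ge(2x)^{-\beta''},\qquad x=(2\log q)/q .$$

These maps satisfy $|f(\zeta)|\le2|\zeta|$. Let $F_q$ be the Faber polynomial of $f$ of degree $q$. Then $F_q(f(\zeta))=\zeta^q+q\sum_{i\ge1}c_i\zeta^{-i}$, and Grunsky's inequality gives $\sum i|c_i|^2\le1/q$. Hence $|F_q(f(\zeta))-\zeta^q|\le q$ for $\log|\zeta|\ge1/q$.

Put $Q=100(q^{-2}F_q-1)$ and $\zeta_j=e^{x+2\pi ij/q}$. Uniformly for $|\tau|\le1$,

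$$Q\big(f(\zeta_je^{\tau/q})\big)=100(e^\tau-1)+O(1/q).$$

On $|\tau|=1$ we have $|e^\tau-1|>0.58$. By Rouché's theorem, $Q$ has $q$ inverse branches $g_1,\dots,g_q$ on $D(0,50)$, with disjoint images contained in $D(0,3)$. As $Q$ has degree $q$, it follows that $|Q(z)|\ge50$ for $|z|\ge3$.

By Koebe's distortion theorem, $s_j=\min_{|z|\le3}|g_j'(z)|$ is comparable to $|f'|/q$ on the arc from $\zeta_j$ to $\zeta_{j+1}$, with absolute constants. Thus $\sum s_j^t$ is comparable to $q^{1-t}I_f(t,x)$. The terms with $s_j\le1/q$ contribute at most $q^{1-t}$, and all $s_j\le1$. Sorting the other terms dyadically, we find for large $q$ a set $J$ of indices and a number $s$ with

$$s_j\ge s\quad(j\in J),\qquad|J|\,s^t\ge q^{1-t+\beta'}.\tag{A.3}$$

The same comparison with exponent $2t$, together with Lemma 2.1, gives $|J|s^{2t}\le Cq^{1-2t+256t^2}$. Dividing by (A.3), we get $s\le C^{1/t}q^{-1+256t}\le q^{-1/2}$ for large $q$. Fix such a $q$. All constants below may depend on $Q$.

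*Step 2: spreading the zeros of an iterate.* Let $Q_\nu$ be the $\nu$th iterate of $Q$, with leading coefficient $\kappa_\nu$. Its zeros lie in $D(0,3)$, and $|Q_\nu|\ge1$ on $|z|=3$. Jensen's formula gives $|\kappa_\nu|\ge3^{-q^\nu}$.

For large $\nu$, put $a=q^{\lceil\nu/2\rceil}$ and $a'=q^{\lfloor\nu/2\rfloor}$. Let $F$ be the monic multiple of $Q_{\lceil\nu/2\rceil}$, which has degree $a$. Then $Q_\nu=\kappa_\nu\prod_{i=1}^{a'}(F-\gamma_i)$. Each $\gamma_i$ is a value of $F$ in $D(0,3)$, so $|\gamma_i|\le6^a$. Define

$$P_\nu=\kappa_\nu\prod_{i=1}^{a'}\big(F-(7+i/a')^a\big).$$

On $|z|=20$ we have $|F|\ge17^a$. Hence $P_\nu/Q_\nu=e^{\omega_\nu}$ there, with $\omega_\nu$ analytic near the circle and $|\omega_\nu|=O(a2^{-a})$.

To locate the zeros of $P_\nu$, let $\phi=F^{1/a}\sim z$ on $|z|>3$. Then $|z|-3\le|\phi|\le|z|+3$. Also, $z\phi'/\phi$ is an average of numbers $1/(1-y/z)$ with $|y|<3$. Its real part is therefore at least $1/2$, and $|\phi'|\le13$ for $|z|\ge3.5$.

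By the argument principle, $\phi$ takes each value of modulus between $7$ and $8$ exactly once in $|z|>3.5$, at a point with $4\le|z|\le11$. The zeros of $P_\nu$ are thus the preimages of the $aa'$ points of a polar grid whose spacing is at least $1/a$. They are at least $1/(13a)$ apart.

At each zero, $|F'|\ge7^{a-1}$. Distinct numbers $(7+i/a')^a$ also differ by at least $7^{a-1}$. Consequently

$$|P_\nu'|\ge3^{-aa'}\,7^{(a-1)a'}\ge1\qquad\text{at the zeros of }P_\nu .\tag{A.4}$$

*Step 3: the spectrum.* Let $N=q^n$ with $n$ large. For a word $w=(j_1,\dots,j_h)$ put $g_w=g_{j_1}\circ\cdots\circ g_{j_h}$. Call $w$ an *exit word* if $h\le n$, $j_1,\dots,j_{h-1}\in J$, and $j_h\notin J$. The domains $g_w(D(0,50))$, for $w\in J^n$ and for exit words $w$, are pairwise disjoint.

The zeros of $Q_n$ are the points $g_w(0)$ with $w\in J^n$, together with the images under $g_w$ of the zeros of $Q_{n-h}$, for exit words $w$ of length $h$. Whenever $\nu=n-h>\sqrt n$, replace the latter by the images of the zeros of $P_\nu$. Let $\Lambda\subset D(0,3)$ be the resulting set of $N$ points.

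By the distortion theorem, $|g_w(y)-g_w(y')|\ge c|g_w'(0)|\,|y-y'|$ for $|y|,|y'|\le11$. This gives the following lower bounds on distances in $\Lambda$.

* Points that belong to different words are at least $cs^n$ apart, because the common prefix of the words has all its letters in $J$.
* Two new points that belong to the same word are at least $cs^hq^{-\nu/2}\ge cs^n$ apart.
* Two retained points that belong to the same word are at least $s^ne^{-O(\sqrt n)}$ apart.

So $\Lambda/3$ lies in the unit disk and is $\delta$-separated, with $\delta=s^ne^{-C\sqrt n}$.

*Step 4: the min-max quantities.* Let $\Pi$ be the polynomial with zeros $\Lambda$ and leading coefficient $\kappa_n$. For each word $w$ whose points were replaced, set

$$E_w(z)=\frac1{2\pi i}\oint_{|y|=20}\frac{\omega_\nu(y)\,g_w'(y)}{g_w(y)-z}\,dy .$$

Consider the function equal to $e^{-E_w}$ outside the curve $g_w(\{|y|=20\})$, and to $e^{-E_w}\,(P_\nu/Q_\nu)\circ Q_h$ inside it. By the jump relation for Cauchy integrals, it is continuous across the curve. It is therefore rational, with value $1$ at infinity, zeros at the new points, and poles at the points they replace. The product of these functions is $\Pi/Q_n$.

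For $z\in\Lambda$ and $|y|=20$, the point $z$ lies outside $g_w(D(y,8))$. Koebe's theorem gives $|g_w(y)-z|\ge2|g_w'(y)|$, so $|E_w(z)|\le10\max|\omega_\nu|$. There are at most $N$ words, and $a\ge q^{\sqrt n/2}$ for each of them. Hence $\sum_w|E_w|\to0$ uniformly on $\Lambda$.

Up to a factor $1+o(1)$, then, $\Pi'$ equals $Q_n'$ at the retained points and $(P_\nu\circ Q_h)'$ at the new ones. Cauchy's estimate gives $|g_w'|\le1$ on $|y|\le11$. With (A.4), this shows that $|\Pi'|\ge1/2$ on all of $\Lambda$. At the retained points $|\Pi'|\le N^{C}$, because $Q'$ is bounded on $D(0,3)$.

Every polynomial $g$ of degree less than $N-1$ satisfies $\sum_{\lambda\in\Lambda}g(\lambda)/\Pi'(\lambda)=0$. At a retained point $\lambda_j$ we therefore have

$$\epsilon_j^{(N-1)}\ge\frac{|\Pi'(\lambda_j)|^{-1}}{\sum_{i\ne j}|\Pi'(\lambda_i)|^{-1}}\ge N^{-K}$$

for a constant $K$. These quantities do not change when $\Lambda$ is scaled. By (A.3), the number of retained points is at least

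$$|J|^n\ge s^{-nt}N^{1-t+\beta'}\ge\delta^{-t}N^{1-t+\beta}$$

for large $n$. Since this number is at most $N$, we also have $\delta\ge1/N$. □
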